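\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{algo}{Algorithm}
\newcommand{\Rm}{\mathbb{R}_{\max}}
\newcommand{\Ot}{\tilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\pw}[1]{A^{\otimes #1}}
\newcommand{\supp}{\operatorname{supp}}

\title{Powers of max-plus matrices in $\Ot(n(m+n))$ time\\ and a CSR expansion valid for every exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $t$th power of a max-plus matrix lists the maximum weights of paths with exactly $t$ arcs between all pairs of nodes of a weighted digraph. Let $A$ be an $n$-by-$n$ max-plus matrix with $m$ finite real entries. We give a deterministic algorithm that computes $\pw{t}$, for any given $t$, with $\Ot(n(m+n))$ arithmetic operations and comparisons. The hidden factor is polylogarithmic in $n$ and depends neither on $t$ nor on the entries. Up to this factor, the bound is the cost of one direct multiplication by $A$, and it is optimal when $m=O(n)$, where the earlier bounds for general $t$ were close to cubic. We also extend the CSR expansion to all $t\ge0$, by giving each term a starting time and allowing nilpotent terms. The new expansion has $\Ot(n^2)$ finite entries, is computed within the same bound, and yields any entry of any power in $\Ot(n)$ operations.
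\end{abstract}

{\it Keywords}: max-plus algebra, matrix power, CSR expansion, transient, shortest path problem

{\it 2020MSC}: 15A80, 05C85, 68W40, 93C65

\section{Introduction}

Max-plus algebra is the set $\Rm=\mathbb R\cup\{\eps\}$, $\eps=-\infty$, with sum $a\oplus b=\max(a,b)$ and product $a\otimes b=a+b$. Timetables, production lines and other synchronized systems are described in it by a linear recursion
\[
x(t+1)=A\otimes x(t),\qquad A\in\Rm^{n\times n};
\]
see \cite{BCOQ,But}. Solving the recursion for all initial states means computing the power $\pw t$. After a change of signs, this is the all-pairs shortest path problem for paths with exactly $t$ arcs, where nodes may repeat and negative circuits are allowed.

Much is known when $t$ is large. The powers of an irreducible matrix are ultimately periodic \cite{CDQV}, although the transient depends on the entries \cite{HA}. Nachtigall \cite{Nac} wrote $\pw t$, for $t\ge3n^2$, as a sum of at most $n$ periodic terms. Sergeev and Schneider \cite{SS} put these terms in the form $\lambda^{\otimes t}\otimes C\otimes S^{\otimes t}\otimes R$, which gives the CSR expansion, and Merlet, Nowak and Sergeev \cite{MNS} derived transience bounds from it. Nishida \cite{Nis} gave an $O(n(m+n\log n))$ algorithm for a CSR expansion valid for $t\ge2n^2$, where $m$ is the number of finite entries of $A$. He left as future work a generalization that describes the dynamics before it becomes periodic.

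Two gaps remain. The first is that these expansions omit about $n^2$ initial powers. The recent normal form for one-letter tropical automata \cite{AJM} likewise lists the first $2n^2$ values one by one. The second is that a fast algorithm for the factors is not a fast algorithm for the power: multiplying the factors out directly can take $\Theta(n^3)$ operations, even if $m=O(n)$. Repeated multiplication by $A$ takes $O(tn(m+n))$ operations, and repeated squaring takes $O(n^3\log t)$. The subcubic products found in 2026 \cite{AV,BZ} lower the exponent $3$ by a small constant. We know of no earlier method for general $t$ that profits from sparsity, since the powers of a sparse matrix are dense. For single entries, Vassilevska Williams, Xi, Xu and Zwick \cite{VXXZ} obtained $\Ot(nm)$ preprocessing and $\Ot(n)$ query time for shortest paths with \emph{at most} $t<n$ arcs in graphs without negative circuits. They point out that sampling nodes fails for exact lengths, because a long optimal path may have few distinct nodes.

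This paper closes both gaps up to polylogarithmic factors, for arbitrary real entries and without assuming irreducibility. We count arithmetic operations and comparisons at unit cost. Theorem \ref{thm:power} computes the whole matrix $\pw t$, for any given $t$, deterministically in $\Ot(n(m+n))$ operations. For $m=O(n)$, this lowers the bound from nearly $n^3$ to $\Ot(n^2)$, which is the size of the output. For $m$ close to $n^2$, squaring with a subcubic product remains faster. Theorem \ref{thm:exp} gives, at the same cost, a CSR expansion with delayed and nilpotent terms that holds for every $t\ge0$.

Several ingredients come from earlier work. Small sets of nodes that meet all long paths go back to Ullman and Yannakakis \cite{UY}. We build them level by level as Karczmarz and Sankowski \cite{KS} do for graphs without negative circuits, and our descent through the scales is related to a scheme of Bernstein \cite{Ber} used in \cite{KS}. Bounding the support of an integer solution by equal subset sums is an argument of Eisenbrand and Shmonin \cite{ES}. Its use for lexicographically extremal knapsack solutions is due to Klein \cite{Kle} and to Deng, Mao and Zhong \cite{DMZ}, who also exploit that parts of such solutions are again extremal. Heavy paths are from \cite{ST}. The main new step is to use a repeated circuit to slide paths into a few short windows of lengths, and to search these windows in time nearly proportional to their size. We do not use the characteristic polynomial or the results of \cite{Nis}.

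Section 2 fixes the notation. Section 3 recalls the CSR expansion and defines its delayed form. Section 4 contains the theorems, their proofs and an example, and Section 5 concludes.

\section{Preliminaries on max-plus algebra}

Throughout, $A\in\Rm^{n\times n}$ has $m$ finite entries and $n\ge2$. Products are given by $[A\otimes B]_{ij}=\bigoplus_k[A]_{ik}\otimes[B]_{kj}$, and $\pw0$ is the unit matrix. An \emph{operation} is a comparison, an addition, a subtraction, or a multiplication or division by an integer. The symbol $\Ot$ hides a factor $(\log n)^{O(1)}$, and logarithms are binary.

\subsection{Max-plus matrices and graphs}

The digraph $\mathcal G(A)$ has node set $N=\{1,\dots,n\}$ and an arc $(i,j)$ of weight $[A]_{ij}$ whenever this entry is finite. A \emph{path} may repeat nodes and arcs, and may be empty. We write $|P|$ for its number of arcs, called its length, and $w(P)$ for its weight. A \emph{circuit at $u$} is a $u$-$u$ path of positive length. Concatenation is denoted by juxtaposition, and subpaths are always contiguous.

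The entry $[\pw t]_{ij}$ is the maximum weight of an $i$-$j$ path of length $t$, and a path attaining it is called \emph{optimal}. Subpaths of optimal paths are optimal. Two paths are \emph{equivalent} if they have the same ends, length and weight. We put $c_\ell(u)=[\pw\ell]_{uu}$. The Bellman--Ford recursion gives the $u$th rows of $\pw0,\dots,\pw h$, with optimal paths, in $O(h(m+n))$ operations.

\subsection{Exchange of circuits}

\begin{lemma}\label{lem:sums}
Let $\ell_1,\dots,\ell_r$ be positive integers with $2^r>1+\sum_k\ell_k$. Then there are disjoint nonempty sets $I,J\subset\{1,\dots,r\}$ with $\sum_I\ell_k=\sum_J\ell_k$. If $\ell_k=|C_k|$ for circuits $C_1,\dots,C_r$ that are non-overlapping subpaths of an optimal path, then also $\sum_Iw(C_k)=\sum_Jw(C_k)$.
\end{lemma}

\begin{proof}
Two distinct subsets have the same sum, and we remove their intersection. Deleting the circuits in $I$ and doubling those in $J$ preserves the ends and the length of the path, so it cannot increase the weight. The same holds with $I$ and $J$ interchanged.
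\end{proof}

\section{CSR decomposition}

A CSR expansion \cite{SS,Nis} is an identity $\pw t=\bigoplus_\nu\lambda_\nu^{\otimes t}\otimes C_\nu\otimes S_\nu^{\otimes t}\otimes R_\nu$ for all $t$ beyond a threshold of order $n^2$. Each term accounts for the paths that reach a certain circuit, wind around it, and then leave. Such a term overestimates $\pw t$ when $t$ is too small to accommodate the way to and from the circuit. We therefore let different terms start at different times.

\begin{definition}
A \emph{delayed CSR expansion} of $A$ is a finite family of integers $\tau_\nu\ge0$, real numbers $\lambda_\nu$, and max-plus matrices $C_\nu,S_\nu,R_\nu$ such that
\begin{equation}\label{eq:csr}
\pw t=\bigoplus_{\nu:\ \tau_\nu\le t}\lambda_\nu^{\otimes t}\otimes C_\nu\otimes S_\nu^{\otimes t}\otimes R_\nu\qquad\text{for all }t\ge0 .
\end{equation}
Here $\mathcal G(S_\nu)$ is required to be a single elementary circuit or a single elementary path, with arcs of weight $0$. In the second case $S_\nu$ is nilpotent.
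\end{definition}

\section{Our algorithm}

\begin{theorem}\label{thm:power}
Given $A\in\Rm^{n\times n}$ with $m$ finite entries and an integer $t\ge0$, the matrix $\pw t$ can be computed deterministically in $\Ot(n(m+n))$ operations.
\end{theorem}

\begin{theorem}\label{thm:exp}
A delayed CSR expansion of $A$ can be computed deterministically in $\Ot(n(m+n))$ operations. It has $\Ot(n)$ terms. For each $i$, the $i$th rows of all the $C_\nu$ together have $\Ot(n)$ finite entries, and so do the $i$th columns of all the $R_\nu$. From the expansion, for any $t\ge0$, an entry of $\pw t$ is obtained in $\Ot(n)$ operations, and $\pw t\otimes x$ for any vector $x$ in $\Ot(n^2)$ operations.
\end{theorem}

The proofs have three parts.
\begin{enumerate}
\item We give each node $u$ a capacity $h(u)$, with $\sum_uh(u)=\Ot(n)$. Up to equivalence, every optimal path either visits a node whose capacity is comparable to its length, or spends a large part of its length on one circuit that fits the capacity of its first node (Section 4.1).
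\item We extend all paths of the second kind at a node $u$ in $\Ot(h(u)(m+n))$ operations, although they may be much longer than $h(u)$ (Section 4.2).
\item We grow optimal paths from the middle outwards, using their two ends alternately in the role of $u$. This gives Theorem \ref{thm:power} (Section 4.3). A single round from the middle gives Theorem \ref{thm:exp} (Section 4.4).
\end{enumerate}

\subsection{Hubs and a normal form for optimal paths}

Put $d_k=(2^k+1)/(k+2)$. Let $p$ be the least $k$ with $d_k>n$, let $\eta=2^{p+1}$, let $q$ be the least positive integer with $2^q>1+q\eta$, and let $K=36q^2$. These numbers depend only on $n$. We have $p,q=O(\log n)$ and $\eta=O(n\log n)$.

We construct sets of \emph{hubs} $H_0=N,H_1,\dots,H_p$. For $x\in H_k$, the Bellman--Ford recursion gives a tree $T_k(x)$. Its vertices are the pairs $(v,b)$ with $b\le2^k$ and $[\pw b]_{xv}\ne\eps$, and the tree path from the root $(x,0)$ to $(v,b)$ is an optimal $x$-$v$ path of length $b$. Let $\mathcal F_k$ consist of those tree paths of length $2^k$, over all $x\in H_k$, that contain at least $d_k$ distinct nodes. For $k<p$, choose $H_{k+1}$ greedily so that it meets every path in $\mathcal F_k$. Note that $\mathcal F_p$ is empty. The \emph{capacity} of a node is
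\[
h(u)=\max\{2^{k+1}: u\in H_k\}.
\]
It is a power of two between $2$ and $\eta$.

\begin{lemma}\label{lem:hubs}
We have $\sum_uh(u)=O(n\log^3n)$. The hubs, the trees and the numbers $c_\ell(u)$, $\ell\le h(u)$, can be computed in $\Ot(n(m+n))$ operations.
\end{lemma}

\begin{proof}
There are at most $n^2$ paths in $\mathcal F_k$, and each greedy choice meets at least a fraction $d_k/n$ of those remaining. Hence $|H_{k+1}|\le1+(2n/d_k)\ln n=O(2^{-k}n\log^2n)$, and the first claim follows by summing over $k$. The trees of level $k$ cost $O(|H_k|2^k(m+n))$. The greedy choice takes time nearly linear in the total length of $\mathcal F_k$, which is at most $n|H_k|2^k$. The numbers $c_\ell(u)$ cost $O(h(u)(m+n))$ for each $u$.
\end{proof}

A circuit $C$ at $u$ is \emph{anchored} if $|C|\le h(u)$. An optimal path is \emph{reduced} if no equivalent path has an anchored circuit as a subpath. Subpaths of reduced paths are reduced, and so are paths equivalent to reduced ones.

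\begin{lemma}\label{lem:reduced}
A reduced path $P$ is equivalent to a path $Q_0Q_1\cdots Q_s$, $s\le p$, where $Q_k$ starts in $H_k$ and $|Q_k|\le2^k$. In particular, the first node $u$ of $Q_s$ satisfies $h(u)>|P|$.
\end{lemma}

\begin{proof}
The last claim follows from $|P|<2^{s+1}$. For the first, we use induction on $|P|$. Suppose that we have reached an equivalent path $Q_0\cdots Q_{k-1}R$ in which $R$ starts at $x\in H_k$. Initially $k=0$ and $R=P$. If $|R|\le2^k$, put $Q_k=R$ and stop. Otherwise, replace the first $2^k$ arcs of $R$ by the equivalent path $Q$ of $T_k(x)$.

We claim that $Q$ visits no node more than $k+2$ times. If it does, it contains $k+2$ consecutive circuits of total length at most $2^k$. By Lemma \ref{lem:sums}, it is then equivalent to a path containing $CC$, for a circuit $C$ with $|C|\le2^k<|P|$. Since $C$ is reduced, induction gives an equivalent circuit $C'$ through a node $u$ with $h(u)>|C|$. But $C'C'$ contains the rotation of $C'$ that starts at $u$, which is anchored. This contradicts the fact that $P$ is reduced.

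Thus $Q$ has at least $d_k$ distinct nodes, so $Q\in\mathcal F_k$. Therefore $k<p$, and $Q$ meets $H_{k+1}$. Let $Q_k$ be the part of $Q$ up to such a node, and continue from there.
\end{proof}

\begin{proposition}\label{prop:nf}
Every optimal path is equivalent to a path
\[
Q_0\,C_1^{a_1}\,Q_1\cdots C_r^{a_r}\,Q_r,\qquad r<q,\quad a_k\ge1,
\]
where the $C_k$ are anchored circuits, the $Q_k$ are reduced, and at most one $a_k$ exceeds $\eta$.
\end{proposition}

\begin{proof}
Consider all equivalent paths written in this form with anchored $C_k$, arbitrary $Q_k$ and arbitrary $r\ge0$. Choose one that minimizes $\sum|Q_k|$, then minimizes $r$, and then maximizes $\max a_k$.

If some $Q_k$ were not reduced, we could replace it by an equivalent path $Q'CQ''$ with $C$ anchored and decrease $\sum|Q_k|$.

If $r\ge q$, apply Lemma \ref{lem:sums} to one copy of each of $C_1,\dots,C_q$. Subtract $a=\min_{k\in I}a_k$ from the exponents in $I$ and add it to those in $J$. The path remains equivalent, $\sum|Q_k|$ is unchanged, and $r$ decreases. Hence $r<q$.

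Finally, let $a_k$ be the largest exponent, and suppose that $a_{k'}>\eta$ for some $k'\ne k$. We can trade $|C_k|$ copies of $C_{k'}$ for $|C_{k'}|$ copies of $C_k$, and also conversely. By optimality, neither trade changes the weight. The first one increases $a_k$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:heavy}
Every optimal path of length $t$ is equivalent to a path $P'C^aP''$, where $P'$ ends at a node $u$ and one of the following holds:
\begin{enumerate}
\item[(i)] $a=0$ and $t<2q\,h(u)$;
\item[(ii)] $C$ is an anchored circuit at $u$, $a|C|\ge t/(2q)$, and $|P'|+|P''|\le2q\eta^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The path in Proposition \ref{prop:nf} has fewer than $2q$ parts $Q_k$ and $C_k^{a_k}$. The longest has length at least $t/(2q)$. At most one part is longer than $\eta^2$, so every part other than the longest has length at most $\eta^2$. If the longest part is some $Q_k$, Lemma \ref{lem:reduced} gives (i). Otherwise (ii) holds.
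\end{proof}

\subsection{Propagation along a repeated circuit}

Suppose that an optimal path contains many copies of a circuit at $u$. If we delete some copies, the path remains optimal among the paths through $u$ of its new length. So it suffices to compare paths in windows of $h(u)$ consecutive lengths, placed far apart. We now make this precise.

The input of this subsection consists of the following:
\begin{itemize}
\item an integer $1\le L\le\eta$ and numbers $c_1,\dots,c_L\in\Rm$, which will be $h(u)$ and $c_\ell(u)$;
\item an integer $\Delta$ with $L\le\Delta\le n^{O(1)}$, the distance between windows;
\item a finite set $X$ of \emph{seeds} $(y,\sigma_0,\omega_0)\in N\times\mathbb Z_{\ge0}\times\mathbb R$.
\end{itemize}
Put $B=7K\Delta$ and $\Lambda=\{\ell:c_\ell\ne\eps\}$, and define
\[
f(\sigma,v)=\bigoplus_{(y,\sigma_0,\omega_0)\in X,\ \sigma_0\le\sigma}\omega_0\otimes[\pw{(\sigma-\sigma_0)}]_{yv}.
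\]
Clearly
\begin{equation}\label{eq:f}
f(\sigma+b,v)\ge f(\sigma,y)+[\pw b]_{yv}.
\end{equation}

A vector $Z\in\mathbb Z_{\ge0}^\Lambda$ counts circuits. It has length $\|Z\|=\sum_\ell\ell Z_\ell$ and weight $c(Z)=\sum_\ell Z_\ell c_\ell$. Unit vectors are denoted by $e_\ell$. We order vectors first by length and then lexicographically. We order pairs $(\omega,Z)$ first by $\omega$ and then by $Z$. This total order is invariant under translation.

The \emph{score} of a triple $(v,\sigma,Z)$ is the pair $(f(\sigma,v)+c(Z),Z)$. The triple is \emph{extremal} if $f(\sigma,v)\ne\eps$ and no triple $(v,\sigma',Z')$ with $\sigma'+\|Z'\|=\sigma+\|Z\|$ has a larger score.

\begin{lemma}\label{lem:ext}
Let $(v,\sigma,Z)$ be extremal.
\begin{enumerate}
\item[(a)] We have $|\supp Z|<q$, and at most one entry of $Z$ is $L$ or more.
\item[(b)] Let $0\le Y\le Z$ entrywise. If $\omega\le f(\sigma-b,y)$ and $\omega+[\pw b]_{yv}\ge f(\sigma,v)$, then $\omega=f(\sigma-b,y)$ and $(y,\sigma-b,Y)$ is extremal. In particular, $(v,\sigma,Y)$ is extremal.
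\end{enumerate}
\end{lemma}

\begin{proof}
(a) If either claim fails, there is an integer vector $V\ne0$ with $\sum\ell V_\ell=0$ and $Z\pm V\ge0$. In the first case it is given by Lemma \ref{lem:sums}, and in the second it is $\ell'e_\ell-\ell e_{\ell'}$. One of the triples $(v,\sigma,Z\pm V)$ has a larger score, a contradiction.

(b) By \eqref{eq:f}, both assumed inequalities are equalities. Suppose that a triple $(y,\sigma',Y')$ of the same total length had a larger score than $(y,\sigma-b,Y)$. Then, by \eqref{eq:f}, $(v,\sigma'+b,Y'+Z-Y)$ would have a larger score than $(v,\sigma,Z)$.
\end{proof}

A \emph{label} at $v$ with \emph{period} $\ell\in\Lambda$ is a tuple $\alpha=(v,\sigma,\omega,Z,\ell)$ such that
\[
\eps<\omega\le f(\sigma,v),\qquad Z_\ell=0,\qquad|\supp Z|<q,\qquad\sigma+\|Z\|<B.
\]
Put $s(\alpha)=\sigma+\|Z\|$ and $w(\alpha)=\omega+c(Z)$. Let $g(\alpha)$ be the least multiple of $\Delta$ greater than $s(\alpha)$. We slide the label into the window that begins at $g(\alpha)$ by setting
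\[
Z^+=Z+\left\lceil\frac{g(\alpha)-s(\alpha)}{\ell}\right\rceil e_\ell .
\]
The number of added circuits is between $1$ and $\lceil\Delta/\ell\rceil$, and $g(\alpha)\le\sigma+\|Z^+\|<g(\alpha)+L$. The \emph{color} of $\alpha$ consists of the node $v$, the number $\sigma+\|Z^+\|$, and the rank of $\ell$ in $\supp Z^+$. Its \emph{key} is the pair $(\omega+c(Z^+),Z^+)$. At each node there are at most
\[
\Gamma=7KqL=\Ot(L)
\]
colors. Vectors are stored as sparse lists, so colors and keys are computed and compared in $O(q)$ operations.

The label is \emph{strong} if $\omega=f(\sigma,v)$ and $(v,\sigma,Z+\lceil\Delta/\ell\rceil e_\ell)$ is extremal.

\begin{lemma}\label{lem:top}
A strong label has a larger key than every other label of its color.
\end{lemma}

\begin{proof}
Let $\alpha$ be strong. By Lemma \ref{lem:ext}(b), $(v,\sigma,Z^+)$ is extremal, and its score is the key of $\alpha$. Let $\alpha'=(v,\sigma',\omega',Z',\ell')$ have the same color and a key at least as large. This key is at most the score of $(v,\sigma',Z'^+)$, so extremality forces the two keys to be equal. Then $Z'^+=Z^+$, $\sigma'=\sigma$ and $\omega'=\omega$. The rank gives $\ell'=\ell$, and hence $Z'=Z$.
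\end{proof}

We maintain a table with at most one label of each color. To \emph{insert} a tuple means to store it if it is a label and its color is either vacant or held by a label with a smaller key. By Lemma \ref{lem:top}, a strong label stays in the table once it is inserted.

Extending the table one arc at a time would be too slow, because a path may have far more than $L$ distinct nodes. The next lemma lets us jump along the trees $T_k(x)$.

\begin{lemma}\label{lem:forest}
Consider a rooted forest of depth less than $2^\mu$ whose vertices are colored, each color class being totally ordered. Suppose that each vertex has at most one \emph{heavy} child, the others being \emph{light}, and that every downward path has at most $\mu$ light edges. Let $U$ be the number of roots plus the sum, over all colors, of one plus the largest number of children of a vertex of that color. By inspecting $O((\mu+1)^2U)$ vertices, we can find a set that contains every vertex $z$ such that $z$ and all its ancestors come first in their color classes.
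\end{lemma}

\begin{proof}
The \emph{leader} of a color is the earliest vertex of that color, in the given order, among those inspected so far. The \emph{chain} of a vertex is obtained by following heavy children from it. We work in phases $0,\dots,\mu$, and each phase begins with a set of active chains. In phase $0$ these are the chains of the roots.

In step $j=0,1,\dots$ of a phase, we inspect the first $2^j$ vertices of every active chain, or the whole chain if it is shorter. A chain then stays active only if it has more than $2^j$ vertices and its first $2^j$ vertices are all leaders. The phase ends when no chain is active. The next phase begins with the chains of the light children of those leaders that were inspected in this phase. At the end we return all leaders.

Each phase begins with at most $U$ chains. The chains are disjoint and leaders have distinct colors, so at most $U/2^j$ chains survive step $j$. Thus every step inspects at most $2U$ vertices, and a phase has at most $\mu+1$ steps.

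Let $z$ be as in the statement. It and its ancestors remain leaders once they are inspected. So a chain that meets the path from the root to $z$ stays active until all its vertices on that path have been inspected. By induction on the number of light edges, $z$ is inspected and returned.
\end{proof}

In each tree $T_k(x)$, we mark as heavy one child with a largest subtree of every non-leaf vertex. The trees have at most $n(\eta+1)$ vertices, so we can take $\mu=O(\log n)$.

The \emph{tree step of level $k$} is defined as follows. For every label $\alpha=(x,\sigma,\omega,Z,\ell)$ in the table with $x\in H_k$, take a copy of $T_k(x)$. Its vertex $(\alpha,v,b)$ carries the label
\[
\alpha[v,b]=(v,\ \sigma+b,\ \omega+[\pw b]_{xv},\ Z,\ \ell)
\]
and has the color of this label. Vertices with $s(\alpha)+b\ge B$ are omitted. Within a color, we order the vertices by decreasing key, then by increasing $b$, and then by a fixed order of the labels $\alpha$. We apply Lemma \ref{lem:forest} and insert the labels of the returned vertices. The forest is accessed through pointers and is never built.

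\begin{lemma}\label{lem:tree}
The tree step takes $\Ot(L(m+n))$ operations. It inserts every strong label carried by a vertex of the forest.
\end{lemma}

\begin{proof}
There are at most $n\Gamma$ roots, and a vertex $(\alpha,v,b)$ has at most as many children as there are arcs leaving $v$. Hence $U\le\Gamma(m+2n)$, which gives the time bound.

Let $\beta$ be a strong label carried by the forest. Among the vertices carrying it, choose $(\alpha,v,b)$ with $(b,\alpha)$ smallest. Let $(\alpha,y,b_1)$ be this vertex or one of its ancestors. By Lemma \ref{lem:ext}(b), the label $\alpha[y,b_1]$ is strong. By Lemma \ref{lem:top}, any vertex $(\alpha',y,b_1')$ that precedes $(\alpha,y,b_1)$ in its color carries the same label and has $(b_1',\alpha')<(b_1,\alpha)$.

Suppose that such a vertex exists, and put $b'=b_1'+b-b_1\le b$. Append to its tree path the tree path from $(y,b_1)$ to $(v,b)$. This shows that $(\alpha',v,b')$ is a vertex of the forest, and that its label agrees with $\beta$ except possibly for a larger third entry. Since $\beta$ is strong, that entry cannot be larger. So $(\alpha',v,b')$ carries $\beta$ and $(b',\alpha')<(b,\alpha)$, a contradiction. Thus $(\alpha,v,b)$ and all its ancestors come first in their colors, and Lemma \ref{lem:forest} applies.
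\end{proof}

We also use the \emph{trivial input}, which has one node, no arcs and one seed with $\sigma_0=\omega_0=0$. All its other parameters are unchanged. Its labels are just pairs $(Z,\ell)$, and Lemmas \ref{lem:ext} and \ref{lem:top} apply to them.

\begin{algo}[Propagation]\label{alg:prop}
Put $\rho=q(p+\lfloor\log B\rfloor+2)$. Every loop over a table uses the contents that the table had when the loop began.
\begin{enumerate}
\item In an auxiliary table for the trivial input, insert $(0,\ell)$ for all $\ell\in\Lambda$. Repeat $\rho$ times: for each stored $(Z,\ell)$, each $\ell'\in\Lambda\setminus\{\ell\}$ and each $2^j<B$, insert $(Z+2^je_{\ell'},\ell)$.
\item For each seed $(y,\sigma_0,\omega_0)$ and each $(Z,\ell)$ in the auxiliary table, insert $(y,\sigma_0,\omega_0,Z,\ell)$ into the main table.
\item Repeat $\rho$ times:
\begin{enumerate}
\item for each stored $(v,\sigma,\omega,Z,\ell)$, each $\ell'\le h(v)$ with $c_{\ell'}(v)\ne\eps$ and each $2^j<B$, insert $(v,\sigma+2^j\ell',\omega+2^jc_{\ell'}(v),Z,\ell)$;
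\item perform the tree steps of levels $0,\dots,p$.
\end{enumerate}
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:prop}
Once the data of Lemma \ref{lem:hubs} are available, Algorithm \ref{alg:prop} takes $\Ot(L(m+n+|X|))$ operations. Its main table contains every strong label.
\end{proposition}

\begin{proof}
Step 1 costs $\Ot(L^2)$, which is $\Ot(Ln)$ because $L\le\eta$. Step 2 costs $\Ot(L|X|)$. Step 3(a) costs $\Ot(\Gamma\sum_vh(v))=\Ot(Ln)$. Step 3(b) is covered by Lemma \ref{lem:tree}. By \eqref{eq:f}, every tuple that is generated satisfies $\omega\le f(\sigma,v)$.

Let $\beta=(v,\sigma,\omega,Z,\ell)$ be strong. Then $(Z,\ell)$ is strong for the trivial input, and so is $(Y,\ell)$ for every $0\le Y\le Z$. In binary notation, $Z$ is a sum of at most $\rho$ vectors $2^je_{\ell'}$. Hence Step 1 finds $(Z,\ell)$.

Write $\omega=\omega_0+w(P)$, where $(y,\sigma_0,\omega_0)$ is a seed and $P$ is an optimal $y$-$v$ path of length $\sigma-\sigma_0$. Apply Proposition \ref{prop:nf} and Lemma \ref{lem:reduced}, and write the exponents in binary. We may then assume that $P$ is a concatenation of at most $\rho$ blocks. Each block is either a power $C^{2^j}$ of an optimal anchored circuit, or an optimal path of length at most $2^k$ from a node of $H_k$.

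By Lemma \ref{lem:ext}(b), every prefix $P_1$ of $P$, ending at $v_1$ say, gives a strong label $(v_1,\sigma_0+|P_1|,\omega_0+w(P_1),Z,\ell)$. Step 2 inserts the label of the empty prefix. Each repetition of Step 3 advances by at least one block, through Step 3(a) or Lemma \ref{lem:tree}. Hence $\beta$ is inserted.
\end{proof}

\begin{corollary}\label{cor:ray}
Let $\tau<B$. Suppose that the maximum $W$ of $f(\sigma,v)+c(Z)$ subject to $\sigma+\|Z\|=\tau$ is finite and is attained with $\|Z\|\ge q\Delta$. Then the table contains a label $\alpha$ at $v$, with some period $\ell$, such that $\tau=s(\alpha)+a\ell$ and $W=w(\alpha)+ac_\ell$ for an integer $a\ge0$.
\end{corollary}

\begin{proof}
Take the maximizer with the largest $Z$. It is extremal, and $\|Z\|\ge q\Delta$. By Lemma \ref{lem:ext}(a), some $\ell$ has $\ell Z_\ell\ge\Delta$. By Lemma \ref{lem:ext}(b), the label $(v,\sigma,f(\sigma,v),Z-Z_\ell e_\ell,\ell)$ is strong. Take $a=Z_\ell$.
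\end{proof}

We will also apply Algorithm \ref{alg:prop} to the transpose $A^\top$. It then uses internally the hubs, trees and capacities built for $A^\top$. Everywhere else, including the choice of $L$, the function $h$ is the one built for $A$.

\subsection{Computing the power}

Fix $t$. The algorithm knows a middle part of every optimal path and enlarges it until nothing is left outside. To move one end of this part, the other end must have a large capacity or a supply of circuits. The following notion expresses this.

Let $D$ be a power of two. A path $R$ is \emph{$D$-supported at its first node} $y$ if $|R|<D$ and either $D\le Kh(y)$, or $R$ begins with $C^b$, where $C$ is an anchored circuit at $y$ and $b|C|\ge D/(12q)$. Support at the last node is defined symmetrically.

A power $C^a$ of a circuit at $y$, possibly empty, is a \emph{$D$-reserve at $y$} in the following two cases:
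\begin{itemize}
\item $D\le Kh(y)$ and $a=0$;
\item $D>Kh(y)$, $C$ is anchored, and $a|C|\ge D/(36q)$.
\end{itemize}

\begin{lemma}\label{lem:descent}
Let $D\ge2$, and let $R$ be optimal and $D$-supported at its first node $y$. Then $R$ is equivalent to a path $C^aQR'$, where $C^a$ is a $D$-reserve at $y$ and $R'$ is $(D/2)$-supported at its first node. The mirror statement holds for last nodes.
\end{lemma}

\begin{proof}
If $D\le Kh(y)$, put $a=0$. Otherwise $R$ begins with $C^b$, where $b|C|\ge D/(12q)>h(y)\ge|C|$. So $b\ge2$, and $a=\lfloor b/2\rfloor\ge b/3$ gives a $D$-reserve. Write $R=C^aR_1$.

If $|R_1|<D/2$, take $R'=R_1$. It is $(D/2)$-supported, because either $D/2\le Kh(y)$ or it begins with at least $b/2$ copies of $C$.

Now let $|R_1|\ge D/2$. If $D=2$, take $R'$ empty. If $D\ge4$, apply Corollary \ref{cor:heavy} to the last $D/2-1\ge D/4$ arcs of $R_1$, and let $R'$ be the part of the resulting path that follows $P'$. In case (i), $D/2<4q\,h(u)\le Kh(u)$. In case (ii), $R'$ begins with a power of an anchored circuit, and this power has length at least $D/(8q)$. In both cases $R'$ is $(D/2)$-supported. The mirror statement has the same proof, since Corollary \ref{cor:heavy} is symmetric.
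\end{proof}

For every ordered pair $(x,y)$ of nodes we keep a list $\mathcal L(x,y)$ of points and rays. A \emph{point} is a pair $(s,w)$ with $\eps<w\le[\pw s]_{xy}$. A \emph{ray} $(s,w,\ell)$ consists of a point $(s,w)$ and a period $\ell$, and is attached to an end $z\in\{x,y\}$ with $c_\ell(z)\ne\eps$. It contains the points $(s+a\ell,\,w+ac_\ell(z))$ for $a\ge0$. An $x$-$y$ path $M$ is \emph{recorded} if $(|M|,w(M))$ is a point of $\mathcal L(x,y)$ or lies on one of its rays.

A \emph{forward pass at scale $D$} starts from lists whose rays are attached to $y$. Put $o=t-3D$, and do the following for every node $x$.
\begin{enumerate}
\item From each member of each list $\mathcal L(x,y)$, take its first point $(s,w)$ with $o\le s\le t$, if there is one. Make $(y,s-o,w)$ a seed. The resulting function $f$ satisfies $f(\sigma,v)\le[\pw{(o+\sigma)}]_{xv}$, and it equals $\eps$ when $o+\sigma<0$.
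\item If $D\le Kh(x)$, compute $f(\sigma,v)$ for all $\sigma\le3D$ and all $v$ by the Bellman--Ford recursion. The new list $\mathcal L(x,v)$ consists of the finite points $(o+\sigma,f(\sigma,v))$.
\item If $D>Kh(x)$, run Algorithm \ref{alg:prop} with $L=h(x)$, $c_\ell=c_\ell(x)$ and $\Delta=\lfloor D/K\rfloor\ge L$. The new list $\mathcal L(x,v)$ consists of the rays $(o+s(\alpha),w(\alpha),\ell)$, attached to $x$, for the labels $\alpha$ at $v$, where $\ell$ is the period of $\alpha$.
\end{enumerate}
A \emph{backward pass} is the mirror image. It starts from rays attached to $x$, treats every node $y$ using $A^\top$, and produces rays attached to $y$.

\begin{lemma}\label{lem:pass}
Let $P\,C^aMQ\,R$ be an optimal path of length $t$. Suppose that $M$ is a recorded $x$-$y$ path, $|M|\ge t-3D$, and $C^a$ is a $D$-reserve at $x$. Then $C^aMQ$ is recorded after the forward pass at scale $D$. The mirror statement holds for the backward pass.
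\end{lemma}

\begin{proof}
Since $o\le|M|\le t$, the member that records $M$ yields a seed. The point $(|M|,w(M))$ is obtained from this seed by adding circuits at $y$, possibly none. Hence $f(|M|-o,y)\ge w(M)$. If $v$ is the last node of $Q$, then $f(|MQ|-o,v)\ge w(MQ)$ by \eqref{eq:f}.

If $D\le Kh(x)$, then $a=0$. Equality holds because $MQ$ is optimal, and so $MQ$ is recorded.

If $D>Kh(x)$, put $\tau=|C^aMQ|-o$. Then $\tau\le3D<B$, because $\Delta\ge D/(2K)$. Whenever $\sigma+\|Z\|=\tau$, we have
\[
f(\sigma,v)+c(Z)\le[\pw{(o+\tau)}]_{xv}=w(C^aMQ).
\]
Equality is attained for $Z=ae_{|C|}$, whose length is at least $D/(36q)\ge q\Delta$. Now apply Corollary \ref{cor:ray}.
\end{proof}

\begin{algo}[Matrix power]\label{alg:power}
Let $D_0$ be the least power of two greater than $\min(t,4q\eta^2)$.
\begin{enumerate}
\item Let $\mathcal L(u,u)$ consist of the point $(0,0)$ and the rays $(0,0,\ell)$ with $\ell\le h(u)$ and $c_\ell(u)\ne\eps$. Let all other lists be empty.
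\item For $D=D_0,D_0/2,\dots,2$, perform a forward pass and then a backward pass at scale $D$.
\item Perform a forward pass at scale $1$. Return as the $(i,j)$ entry the weight of the point of length $t$ in $\mathcal L(i,j)$, or $\eps$ if there is none.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Before a forward pass, $\mathcal L(x,y)$ has at most $7Kq\,h(y)$ members, and after it at most $7Kq\,h(x)$. So each node $x$ receives $\Ot(\sum_yh(y))=\Ot(n)$ seeds. By Proposition \ref{prop:prop}, it is treated in $\Ot(h(x)(m+n))$ operations. The same holds for backward passes. There are $O(\log n)$ passes, so Lemma \ref{lem:hubs} gives the time bound.

The returned entries never exceed those of $\pw t$. For the converse, fix an optimal $i$-$j$ path of length $t$. We show that the following holds before the forward pass at scale $D$.
\begin{quote}
$(I_D)$ \ The path is equivalent to $PMQR$, where $M$ is recorded, $P$ is $D$-supported at its last node, $R$ is $D$-supported at its first node, and $|QR|<2D$.
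\end{quote}

To prove $(I_{D_0})$, take $P'C^aP''$ and $u$ from Corollary \ref{cor:heavy}, and let $Q$ be empty. In both cases of the corollary, $|P'|+|P''|\le\min(t,2q\eta^2)<D_0$. If $D_0\le Kh(u)$, which is always so in case (i), take $P=P'$, $M=C^a$ and $R=P''$.

Otherwise case (ii) holds, $|C|<D_0/K$ and $D_0\le2t$. Put $b=\lceil D_0/(12q|C|)\rceil$. Then $b|C|<D_0/(9q)$, and hence $2b|C|<t/(2q)\le a|C|$. Take $P=P'C^b$, $M=C^{a-2b}$ and $R=C^bP''$. If $t\le4q\eta^2$, then $|P|,|R|\le t<D_0$. If not, then $|P|,|R|<2q\eta^2+D_0/9<D_0$. In all cases $M$ is recorded by Step 1, so $(I_{D_0})$ holds.

Now assume $(I_D)$ with $D\ge2$. By Lemma \ref{lem:descent}, we may replace $P$ by $P_1Q_1C_1^{a_1}$ and $R$ by $C_2^{a_2}Q_2R_2$. Here the two powers are $D$-reserves, and $P_1$ and $R_2$ are $(D/2)$-supported. Since $|M|>t-3D$, Lemma \ref{lem:pass} shows that the forward pass records $M_1=C_1^{a_1}MQ$. The backward pass then records $M_2=Q_1M_1C_2^{a_2}$. As $|Q_2R_2|<D$, the path $P_1M_2Q_2R_2$ satisfies $(I_{D/2})$.

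Finally, in $(I_1)$ the paths $P$ and $R$ are empty. The empty power is a $1$-reserve, so the last pass records $MQ$, which is the whole path. This pass produces only points, and the correct entry is returned.
\end{proof}

One application is the computation of the transient, for which polynomial algorithms were given in \cite{HA}. Let $A$ be irreducible, with maximum circuit mean $\lambda$ and cyclicity $\gamma$. By \cite{CDQV}, there is a least $t$ with $\pw{(t+\gamma)}=\lambda^{\otimes\gamma}\otimes\pw t$. It is the transient $T(A)$.

\begin{corollary}
The transient of an irreducible matrix $A$ can be computed in $\Ot(n(m+n))\cdot\log(T(A)+2)$ operations.
\end{corollary}

\begin{proof}
The numbers $\lambda$ and $\gamma$ are found in $O(n(m+n))$ operations by Karp's algorithm \cite{Karp} and a search of the critical graph \cite{But}. If the equality holds for $t$, then it holds for $t+1$. So doubling and bisection find $T(A)$ with $O(\log(T(A)+2))$ calls to Algorithm \ref{alg:power}.
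\end{proof}

\subsection{Computing the delayed CSR expansion}

For each node $u$ we construct one nilpotent term and several periodic terms. Put $L=h(u)$ and $c_\ell=c_\ell(u)$.

The nilpotent term has starting time $0$ and growth rate $0$. Its matrix $S$ is that of the path $(-KL,\dots,0,\dots,KL)$. For $0\le a\le KL$, put $[C]_{i,-a}=[\pw a]_{iu}$ and $[R]_{a,j}=[\pw a]_{uj}$, and let all other entries be $\eps$. Then
\begin{equation}\label{eq:nil}
[C\otimes S^{\otimes t}\otimes R]_{ij}=\bigoplus_{a+b=t,\ 0\le a,b\le KL}[\pw a]_{iu}\otimes[\pw b]_{uj}.
\end{equation}

Let $\Delta_{\max}$ be the least power of two that is at least $3q\eta^2$. For each power of two $\Delta$ with $L\le\Delta\le\Delta_{\max}$, run Algorithm \ref{alg:prop} with the single seed $(u,0,0)$, once for $A^\top$ and once for $A$. Call the labels in the two tables \emph{incoming} and \emph{outgoing}, respectively.

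For each $\ell\in\Lambda$ and all $g,g'\in\{\Delta,2\Delta,\dots,B\}$, we form a periodic term with starting time $g+g'$ and growth rate $\lambda=c_\ell/\ell$. Its matrix $S$ is that of the circuit $a\mapsto a+1$ on $\mathbb Z/\ell\mathbb Z$. Its other factors are
\[
[C]_{ia}=\max_\alpha\,\bigl(w(\alpha)-\lambda s(\alpha)\bigr),\qquad
[R]_{aj}=\max_\beta\,\bigl(w(\beta)-\lambda s(\beta)\bigr).
\]
Here $\alpha$ runs over the incoming labels at $i$ with period $\ell$, $g(\alpha)=g$ and $s(\alpha)\equiv-a\pmod\ell$. Similarly, $\beta$ runs over the outgoing labels at $j$ with period $\ell$, $g(\beta)=g'$ and $s(\beta)\equiv a\pmod\ell$. An empty maximum is $\eps$. The $(i,j)$ entry of this term at time $t$ is therefore the maximum of
\begin{equation}\label{eq:per}
w(\alpha)+w(\beta)+\lambda\,\bigl(t-s(\alpha)-s(\beta)\bigr)
\end{equation}
over the pairs of such labels with $s(\alpha)+s(\beta)\equiv t\pmod\ell$.

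\begin{proof}[Proof of Theorem \ref{thm:exp}]
We first verify \eqref{eq:csr}. The value \eqref{eq:nil} is at most $[\pw t]_{ij}$. So is \eqref{eq:per} when $t\ge g+g'$, because $t-s(\alpha)-s(\beta)$ is then a positive multiple of $\ell$ and can be filled with circuits at $u$.

Conversely, let $[\pw t]_{ij}$ be finite, and apply Corollary \ref{cor:heavy} to an optimal path. If $t\le Kh(u)$, the nilpotent term of $u$ attains the entry. Otherwise case (ii) holds. Among all $(\sigma_1,Z,\sigma_2)$ with
\[
\sigma_1+\|Z\|+\sigma_2=t,\qquad[\pw{\sigma_1}]_{iu}+c(Z)+[\pw{\sigma_2}]_{uj}=[\pw t]_{ij},
\]
choose one with the largest $Z$. Then $\|Z\|\ge t/(2q)$ and $\sigma_1+\sigma_2\le2q\eta^2$. The triple $(i,\sigma_1,Z)$ is extremal for $A^\top$, and $(j,\sigma_2,Z)$ is extremal for $A$. Indeed, a triple with a larger score could be substituted in the displayed equations and would give a larger $Z$.

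Choose $\ell$ to maximize $\ell Z_\ell$, and put $Y=Z-Z_\ell e_\ell$. By Lemma \ref{lem:ext}(a), $\ell Z_\ell\ge t/(2q^2)$ and $\|Y\|\le q\eta^2$. Let $\Delta$ be the largest power of two not exceeding $\min(t/K,\Delta_{\max})$. Then $\Delta\ge L$ and $\ell Z_\ell\ge2\Delta$. Moreover, $\sigma_1$ and $\sigma_2+\|Y\|$ are less than $B$. If $\Delta<\Delta_{\max}$, this follows from $t<2K\Delta$, and otherwise from $3q\eta^2\le\Delta$. Hence
\[
\alpha=(i,\sigma_1,[\pw{\sigma_1}]_{iu},0,\ell),\qquad\beta=(j,\sigma_2,[\pw{\sigma_2}]_{uj},Y,\ell)
\]
are strong labels by Lemma \ref{lem:ext}(b), and Proposition \ref{prop:prop} puts them in the tables. Since
\[
g(\alpha)+g(\beta)\le s(\alpha)+s(\beta)+2\Delta=t-\ell Z_\ell+2\Delta\le t,
\]
their term has started by time $t$. For this pair, \eqref{eq:per} equals $[\pw t]_{ij}$.

The node $u$ contributes $O(h(u)K^2\log n)$ terms. It contributes $\Ot(h(u))$ labels at each node, and each label is used in $7K$ terms. Its nilpotent term has $\Ot(h(u))$ finite entries in each row of $C$ and each column of $R$. Lemma \ref{lem:hubs} and Proposition \ref{prop:prop} now give the bounds on size and time, the factors being stored as sparse lists.

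Multiplication by $S_\nu^{\otimes t}$ is a shift of indices. So $[\pw t]_{ij}$ needs one look-up in column $j$ of $R_\nu$ for each finite entry in row $i$ of $C_\nu$, which makes $\Ot(n)$ operations in all. The product $\pw t\otimes x$ is evaluated from right to left and uses each finite entry at most once.
\end{proof}

\subsection{Example}

We illustrate the form of the expansion on one entry, with smaller constants than the algorithm uses. Let $n\ge3$ and $\ell=n-1$. Take the arcs $(i,i+1)$ for $i<n$ and the arc $(n-1,1)$, all of weight $0$, and the arc $(n,1)$ of weight $-1$. There are two elementary circuits, of lengths $\ell$ and $\ell+1$. Thus $[\pw t]_{11}=-b$, where $b$ is least such that
\[
t=a\ell+b(\ell+1),\qquad a,b\ge0,
\]
and the entry is $\eps$ if there is no such representation. The least $b$ is smaller than $\ell$. The sequence takes the value $\eps$ up to a time of order $n^2$, so it is not periodic before then.

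Let $r^*$ be the least power of two that is at least $\ell$. For $r=1,2,4,\dots,r^*$, take two terms with starting time $r\ell$. The first has period $\ell$ and growth rate $0$, and covers the pairs $(a,b)$ with $b<\min(r,\ell)$. The second has period $\ell+1$ and growth rate $-1/n$, and covers the pairs with $a<r$. All these arithmetic progressions begin before time $r\ell$, so no term overestimates the entry.

Given an optimal pair $(a,b)\ne(0,0)$, let $r$ be the largest power of two not exceeding $\min(a+b,r^*)$. Then $t\ge r\ell$, and either $r=r^*$ or $\min(a,b)<r$. Hence $O(\log n)$ terms describe this entry for all $t\ge1$. The rate $-1/n$ is not a root of the characteristic polynomial, whose roots are $0$ and $-1$.

\section{Concluding remarks}

Up to a polylogarithmic factor, any power of a max-plus matrix can be computed for the cost of one direct multiplication by that matrix. One CSR expansion with delays, obtained at the same cost, describes all powers at once, including those before the periodic regime.

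The factor is large: a crude count of the loops gives $\log^{14}n$, so the results are asymptotic. It would be useful to reduce it, perhaps by choosing the hubs from the maximal multi-circuits used in \cite{Nis}. It also remains open whether subcubic max-plus products can be combined with our method to improve the bound at intermediate densities.

\end{document}
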